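\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title[Outliers of Gaussian matrices with correlated entries]{Limit laws for the outlier of Gaussian random symmetric matrices with correlated entries}
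\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_n$ be a symmetric matrix with jointly Gaussian, centred, unit variance entries whose pairwise correlations are $O(\rho_n)$, where $\rho_n=O(n^{-(1+\varepsilon)})$ for some $\varepsilon>0$. Let $\Lambda_n$ be the largest eigenvalue of $n^{-1/2}X_n+\lambda n^{-1}\one\one^\top$. Banerjee, Mukherjee and Pal obtained Gaussian fluctuations for $\Lambda_n$ when $\lambda$ grows polynomially, under an additional variance assumption if $\varepsilon<1$. We determine how far such a result can go. Suppose that $\liminf\lambda>1$. Then the non-degenerate limit laws of $\Lambda_n$ are Gaussian for all such matrices if and only if $\rho_n=o(n^{-3/2})$. If $\rho_n\gg n^{-3/2}$, they are exactly the laws of
\[
 a_0+\sigma Z_0+\sum_{i\ge1}\big(a_iZ_i+b_i(Z_i^2-1)\big),\qquad b_i\ge0,
\]
with independent standard Gaussians $Z_i$, and we construct matrices for each of these laws. With a $\lambda$-dependent threshold, the classification extends to $\lambda\ge1+n^{-\beta}$ for any $\beta<\min\{\varepsilon/2,1/3\}$. In this range we also show that the row sums of $X_n$ determine the fluctuations when $\rho_n=o(n^{-5/4})$, and we give a counterexample at $\rho_n=n^{-5/4}$.
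\end{abstract}

\maketitle

\section{Introduction}

Adding a sufficiently large common mean to the entries of a Wigner matrix creates an outlier. F\"uredi and Koml\'os \cite{FK} showed that, for a mean of constant order, this eigenvalue is asymptotically Gaussian. For independent entries, the outlier is by now well understood above the Baik--Ben Arous--P\'ech\'e (BBP) threshold \cite{BBP}; see \cite{FP,CDF,BGM,PRS,KY} and, for variance profiles, \cite{BCH}. Non-Gaussian fluctuations of a simple outlier do occur there \cite{CDF}, but they are produced by non-Gaussian entries together with a localised spike.

Less is known for correlated entries. The general bounds of \cite{BCSH} locate outliers for a wide class of Gaussian matrices, but do not give their fluctuation laws. Chakrabarty, Hazra and Podder \cite{CHP} proved a central limit theorem for stationary Gaussian entries with summable covariances and a mean of constant order.

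The closest work to ours is that of Banerjee, Mukherjee and Pal \cite{BMP}. They impose no structure on the correlations beyond a uniform bound $O(n^{-(1+\varepsilon)})$, and take the common mean to be $\lambda/\sqrt n$. Their Corollary~1 gives Gaussian fluctuations for $\lambda\gg n^{1/4}$ when $\varepsilon\ge1$. When $\varepsilon<1$, it does so for $\lambda\gg n^{\varepsilon/4}$, provided that $\Var(n^{-1}\sum_{i,j}X_{ij})\sim\sigma^2n^{1-\varepsilon}$. They point out that these ranges of $\lambda$ are not optimal.

In this paper, we find the limits of this theory. The restrictions on $\lambda$ can be removed almost entirely, but the variance assumption cannot. Gaussian fluctuations break down at correlations of order $n^{-3/2}$, although the entries are Gaussian and the spike is completely delocalised. Beyond this threshold we identify all the laws that can occur. The argument of \cite{BMP}, like that of \cite{FK}, extracts the fluctuations from the row sums. We show that no such description is possible from correlations of order $n^{-5/4}$ onwards.

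\subsection{The model and the classification of limit laws}
Fix $\varepsilon\in(0,1]$ and a sequence $\rho_n$ with $n^{-2}\le\rho_n=O(n^{-(1+\varepsilon)})$. Let $\cM(\rho_n)$ be the class of sequences of $n\times n$ symmetric matrices $X_n=(X_{ij})$ with centred, jointly Gaussian entries such that
\begin{equation}\label{eq:model}
 \Var(X_{ij})=1,\qquad \sup_{\{i,j\}\ne\{k,l\}}|\E[X_{ij}X_{kl}]|=O(\rho_n).
\end{equation}
Correlations that decay faster than $n^{-2}$ are covered by the choice $\rho_n=n^{-2}$. Put
\[
 H=n^{-1/2}X_n,\qquad e=n^{-1/2}\one,\qquad \Lambda_n=\lambda_1(H+\lambda ee^\top).
\]
Unless stated otherwise, $\lambda=\lambda_n$ is a deterministic sequence satisfying
\begin{equation}\label{eq:range}
 \lambda\ge1+n^{-\beta}\quad\text{for some fixed }0<\beta<\min\{\varepsilon/2,1/3\}.
\end{equation}
The letters $Z,Z_0,Z_1,\dots$ denote independent standard Gaussians.

\begin{definition}
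Given $\rho_n$ and $\lambda_n$, a non-degenerate law is \emph{attainable} if, for some $(X_n)\in\cM(\rho_n)$ and deterministic $\alpha_n\in\R$, $\alpha_n'>0$, it is the weak limit of $(\Lambda_n-\alpha_n)/\alpha_n'$ along a subsequence. We write $\cQ$ for the set of non-degenerate laws of
\begin{equation}\label{eq:law}
 a_0+\sigma Z_0+\sum_{i\ge1}\big(a_iZ_i+b_i(Z_i^2-1)\big),\qquad \sigma\ge0,\quad b_i\ge0,\quad\sum_i(a_i^2+b_i^2)<\infty.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:class}
Assume \eqref{eq:range} and set $\kappa_n=n^{3/2}\rho_n\sqrt{1-\lambda^{-2}}$. Every attainable law belongs to $\cQ$. Moreover:
\begin{enumerate}
\item[(a)] If $\kappa_n\to0$, only Gaussian laws are attainable.
\item[(b)] If $\kappa_n\asymp1$, every attainable law has the form \eqref{eq:law} with $\sigma>0$. Every such law with finitely many non-zero $b_i$ is attainable.
\item[(c)] If $\kappa_n\to\infty$, every law in $\cQ$ is attainable.
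\end{enumerate}
The examples in {\rm(b)} and {\rm(c)} converge along the full sequence.
\end{theorem}

Applying the construction in (b) along a subsequence, we see that all attainable laws are Gaussian if and only if $\kappa_n\to0$. For fixed $\lambda>1$ and $\rho_n=n^{-(1+\varepsilon)}$, this means $\varepsilon>1/2$. For $\varepsilon<1/2$, the outlier can be asymptotically $Z_1^2$, or exponential. It can never be asymptotically $-Z_1^2$, $Z_1Z_2$ or $Z_1^4$, however small $\varepsilon$ is. In case (b) we do not decide which laws with infinitely many non-zero $b_i$ occur.

\subsection{The fluctuations of an individual matrix}
The restrictions in Theorem~\ref{thm:class} come from an approximation that is valid for each matrix of the class, at that matrix's own scale. For a deterministic vector $v$, let $\Gamma(v)$ be the covariance matrix of $Hv$. For $|v|=1$ and $Z$ independent of $H$, define
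\begin{gather*}
 Q(v)=v^\top Hv+\frac1\lambda\big(|Hv|^2-\E|Hv|^2\big)+\nu Z,\qquad \nu^2=\frac{2}{n\lambda^2(\lambda^2-1)},\\
 s(v)^2=\Var Q(v)=v^\top\Gamma(v)v+\frac{2}{\lambda^2}\|\Gamma(v)\|_\HS^2+\nu^2.
\end{gather*}
For tight sequences, $A_n\simeq B_n$ means that the bounded Lipschitz distance between their laws tends to zero.

\begin{theorem}\label{thm:approx}
Let $(X_n)\in\cM(\rho_n)$ and assume \eqref{eq:range}. There are deterministic unit vectors $u=u_n$ and numbers $m_n$, with
\[
 |u-e|=O\Big(\frac{n\rho_n}{\lambda^2}\Big),\qquad m_n=\lambda+\frac1\lambda+O\Big((1-\lambda^{-2})\frac{n\rho_n}{\lambda}\Big),
\]
such that
\[
 \frac{\Lambda_n-m_n}{(1-\lambda^{-2})\,s(u)}\simeq\frac{Q(u)}{s(u)}.
\]
\end{theorem}

\begin{corollary}\label{cor:clt}
In the setting of Theorem~\ref{thm:approx}, let $V_n=\Var(n^{-1}\sum_{i,j}X_{ij})$ and $\widetilde V_n=V_n+2/(\lambda^2-1)$. If $n^{3/2}\rho_n=o(\lambda\widetilde V_n^{1/2})$, then
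\[
 \frac{\sqrt n}{(1-\lambda^{-2})\widetilde V_n^{1/2}}\Big(\Lambda_n-\lambda-\frac1\lambda\Big)\xrightarrow{d}Z.
\]
The hypothesis holds if $\rho_n=o(n^{-3/2})$. It also holds if $\varepsilon<1$ and $V_n\sim\sigma^2n^{1-\varepsilon}$ with $\sigma>0$.
\end{corollary}

\begin{remark}
If the correlations are $o(n^{-2})$, then $V_n\to2$ and $(1-\lambda^{-2})^2\widetilde V_n\sim2(1-\lambda^{-2})$. If $\varepsilon<1$ and $V_n\sim\sigma^2n^{1-\varepsilon}$ with $\sigma>0$, then $n^{\varepsilon-1}(1-\lambda^{-2})^2\widetilde V_n=\sigma^2(1-\lambda^{-2})^2+o(1)$. Hence, in these two situations and within \eqref{eq:range}, the limits in \cite[Corollary~1]{BMP} hold if and only if $\lambda\to\infty$. At $\varepsilon=1$, the limiting variance $2$ stated there requires $V_n\to2$: if all correlations equal $n^{-2}$, then $V_n\to3$.
\end{remark}

\begin{remark}\label{rem:lower}
Correlations cannot reduce the fluctuations arbitrarily. We always have $s(u)^2\ge(2-o(1))/(n(\lambda^2-1))$, by \eqref{eq:s} below. This bound is attained in $\cM(n^{-2})$, by Corollary~\ref{cor:clt} and the matrix of Section~\ref{sec:class} with $t=0$.
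\end{remark}

\begin{remark}\label{rem:range}
The exponent $\varepsilon/2$ in \eqref{eq:range} cannot be improved. Let $\varepsilon<2/3$, let all correlations equal $n^{-(1+\varepsilon)}$, and take $\lambda=1+n^{-\varepsilon/2}$. We check in the appendix that $n^\varepsilon(\Lambda_n-2)\xrightarrow{d}(1+Z)_+^2$. This law has an atom, so it is not in $\cQ$. The other exponent, $1/3$, corresponds to the BBP window, in which Gaussian fluctuations fail already for the GOE \cite{BV}.
\end{remark}

The law of $Q(e)$ depends only on the law of the vector of row sums $X_n\one$. Our last result says exactly when the small difference between $u$ and $e$ starts to matter.

\begin{theorem}\label{thm:rows}
{\rm(a)} If $\rho_n=o(n^{-5/4})$, then Theorem~\ref{thm:approx} holds with $u=e$.

{\rm(b)} Fix $\lambda>1$. There are two sequences $(X_n^{\iota})\in\cM(n^{-5/4})$, $\iota\in\{0,1\}$, such that $X_n^0\one$ and $X_n^1\one$ have the same law for all large $n$, while
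\[
 \frac{\sqrt n\,(\Lambda_n^\iota-m_n^\iota)}{1-\lambda^{-2}}\xrightarrow{d}\sqrt{\frac2{\lambda^2-1}}\,Z_0+\frac{2\iota}{\lambda^2}Z_1+\frac1\lambda(Z_1^2-1).
\]
\end{theorem}

We prove Theorem~\ref{thm:approx} by expanding the resolvent in Chebyshev polynomials. These remove backtracking steps from the moment method, as in \cite{FS}. Terms of high degree are dominated by a variant of the test model of \cite[Remark~3]{BMP}. For terms of low degree, a bound in terms of $\rho_n$ alone is not enough, because the scale $s(u)$ may be much smaller than the worst case. The main point is that positivity of the covariance bounds these terms by $\|\Gamma(u)\|_\HS$ itself (Lemma~\ref{lem:tensor}).

Section~\ref{sec:prelim} introduces the diagrams and the comparison model. The theorems are proved in Section~\ref{sec:proofs}, and the estimates for the comparison model in Appendix~\ref{sec:misc}.

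\section{Preliminaries}\label{sec:prelim}
After multiplying $\rho_n$ by a constant, we may assume that the supremum in \eqref{eq:model} is at most $\rho_n$. Put
\[
 c=n\rho_n\ge1/n,\qquad\tau=1-1/\lambda.
\]
By \eqref{eq:range}, $c/\tau^2\to0$ and $n\tau^3\to\infty$. We fix an integer $k_0\ge3$ with $c^{k_0}\le1/n$ for large $n$. We also fix $\beta<\beta_1<\beta_2<\min\{\varepsilon/2,1/3\}$ and set $J=\lfloor n^{\beta_2}\rfloor$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. For Wick products and Wiener chaos we refer to \cite{Janson}.

\subsection{The covariance}
We have
\begin{equation}\label{eq:cov}
 \E[H_{ij}H_{kl}]=\frac1n\delta_{il}\delta_{jk}+\frac1n\delta_{ik}\delta_{jl}\mathbb{I}_{\{i\ne j\}}+K_{ij,kl},\qquad|K_{ij,kl}|\le\frac c{n^2}.
\end{equation}
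Write this as $\Sigma=\Sigma^0+K$, an identity between operators on $\R^n\otimes\R^n$. Here $\Sigma^0$ is the covariance for independent entries. Thus $0\preceq\Sigma^0\preceq\frac2nI$, $\|K\|_\HS\le c$ and $\|\Sigma\|_\op\le3c$.

For symmetric $M$, let $\cS[M]=\E[HMH]$, so that $\Gamma(v)=\cS[vv^\top]$. From \eqref{eq:cov},
\begin{equation}\label{eq:S}
 \Big\|\cS[M]-\frac{\Tr M}nI\Big\|_\HS\le2c\|M\|_\HS,\qquad\|\cS[I]-I\|_\HS\le c.
\end{equation}
Consequently, for every unit vector $v$,
\begin{equation}\label{eq:Gamma}
 \|\Gamma(v)-I/n\|_\HS\le2c,\qquad|\Tr\Gamma(v)-1|\le c,\qquad\|\Gamma(v)\|_\HS\ge(1-c)n^{-1/2},
\end{equation}
and therefore
\begin{equation}\label{eq:s}
 \frac{2-o(1)}{n(\lambda^2-1)}\le s(v)^2\le C\Big(c+\frac1{n\tau}\Big)=o(\tau^2).
\end{equation}

\begin{lemma}\label{lem:tensor}
Let $1/2\le|v|\le2$ and $h=\|\Gamma(v)\|_\HS$. Define the tensors $K(v)_{jkl}=\sum_iv_iK_{ij,kl}$ and $K(v,v)_{jl}=\sum_{i,k}v_iv_kK_{ij,kl}$. Then
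\[
 \|K(v,v)\|_\HS\le Ch,\qquad\|K(v)\|_\HS\le C\sqrt{ch}.
\]
\end{lemma}
\begin{proof}
Let $Bx=v\otimes x$. Then $K(v,v)=B^\top KB=\Gamma(v)-B^\top\Sigma^0B$. The last matrix has Hilbert--Schmidt norm $O(n^{-1/2})=O(h)$, which proves the first bound.

Since $\Sigma\succeq0$, we have $K\succeq-\frac2nI$, and so $|K|\preceq K+\frac4nI$ for the operator absolute value. Hence $\|B^\top|K|B\|_\HS\le Ch$. By Cauchy--Schwarz,
\[
 \|KB\|_\HS^2=\Tr\big(|K|^{1/2}BB^\top|K|^{1/2}\,|K|\big)\le\|B^\top|K|B\|_\HS\|K\|_\HS\le Chc.\qedhere
\]
\end{proof}

\subsection{Chains and diagrams}
A \emph{chain} of length $j\ge1$ with \emph{end vector} $v$ is the sum
\[
 v^\top H^jv=\sum v_{i_0}H_{i_0i_1}\cdots H_{i_{j-1}i_j}v_{i_j}.
\]
Its $j$ factors $H$ are its \emph{slots}, and $i_0,i_j$ are its \emph{end indices}.

\begin{definition}
A \emph{diagram} on a family of chains is a pairing of their slots in which each pair, or \emph{line}, is labelled \emph{straight}, \emph{twisted} or \emph{weak}. Its \emph{value} is obtained by replacing each pair by the first, second or third term of \eqref{eq:cov}, respectively, and summing over all indices. Straight and twisted lines are called \emph{Wigner lines}. A \emph{run} is a maximal non-empty block of consecutive slots of one chain that all lie on Wigner lines. A \emph{backtrack} is a straight line between neighbouring slots of one chain.
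\end{definition}

By Wick's formula, a joint moment of chains is the sum of the values of all diagrams. A joint cumulant is the sum over the diagrams that connect all the chains.

A \emph{partial diagram} on one chain may leave some slots \emph{free}; their entries are replaced by their Wick product. A chain equals the sum of its partial diagrams. The second moment of a partial diagram is the sum of the values of its \emph{doublings}. These are the diagrams obtained by taking two copies and joining each free slot of the first to a free slot of the second.

Define $U_j$ by $\sum_jU_j(x)w^j=(1-wx+w^2)^{-1}$, and put
\[
 \xi_j=e^\top U_j(H)e.
\]
We have $U_j(x)=\sum_M(-1)^{|M|}x^{j-2|M|}$, where $M$ runs over sets of disjoint pairs of neighbours in $\{1,\dots,j\}$. Summing over the middle index of a backtrack simply deletes its two slots. By inclusion--exclusion, \emph{all the expansions above hold for the $\xi_j$ if diagrams containing a backtrack are omitted}.

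There are two \emph{ladders} on two chains of equal length $j$. One joins slot $a$ to slot $j+1-a$ by a straight line, for every $a$. The other joins slot $a$ to slot $a$ by a twisted line, for every $a$. With end vector $e$, their values are $1/n$ and $(1-1/n)^j/n$.

\begin{lemma}\label{lem:weights}
Consider a diagram without backtracks on a bounded number of chains, whose end vectors have entries $O(n^{-1/2})$. If it has $p$ weak lines and $q$ runs, its value is $O(c^pn^{-\lceil q/2\rceil})$. If it has two chains and no weak line, and is not a ladder, its value is $O(n^{-2})$.
\end{lemma}
\begin{proof}
Bound $|K_{ij,kl}|$ by $c\,(n^{-1/2})^4$ and drop the indicator in \eqref{eq:cov}. Every index has a left and a right side. A side facing an end vector or a weak slot carries a factor $n^{-1/2}$. Any other side is linked to exactly one further side by a Kronecker delta. The indices thus form paths and cycles. Summing over a path gives $1$, and summing over a cycle gives $n$.

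Suppose that there are $\ell$ Wigner lines. They contribute $n^{-\ell}$. Only the $2\ell-q$ indices interior to runs can lie on cycles, and a cycle with a single index is a backtrack. So there are at most $\lfloor\ell-q/2\rfloor$ cycles, which proves the first claim.

In the second claim $q=2$. The value is $O(n^{-2})$ unless there are $\ell-1$ cycles. In that case every interior index lies on a cycle of length two, and end indices are linked only to end indices. Start from the end index linked to the first index $i_0$ of the first chain, and move inwards from both. The cycles of length two force the successive slots met from the two starting points to be paired with each other. If both starting points are on the first chain, we reach a backtrack or a slot paired with itself, which is impossible. Otherwise we obtain a ladder.
\end{proof}

In particular, for fixed $j\ge1$,
\begin{equation}\label{eq:xi}
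 \E\xi_1=0,\qquad\E\xi_j=O(c^{j/2}+1/n),\qquad\|\xi_j\|_2=O(\sqrt c).
\end{equation}

\subsection{A criterion for asymptotic independence}
For an array $f(a_1,\dots,a_d)$ and a non-empty proper subset $S\subset\{1,\dots,d\}$, the \emph{flattening} $f_S$ is the matrix with rows indexed by $(a_i)_{i\in S}$ and columns by $(a_i)_{i\notin S}$. The next lemma is a form of the arguments of \cite{NO,NR}.

\begin{lemma}\label{lem:chaos}
Let $(g_a)$ be independent standard Gaussians and fix $d\ge2$. Suppose that $\Phi_n=\sum f_n(a_1,\dots,a_d)\wick{g_{a_1}\cdots g_{a_d}}$ is bounded in $L^2$, and that all flattenings of $f_n$ tend to zero in operator norm. Let $P_n$ be real polynomials in $(g_a)$ of degree less than $d$, bounded in $L^2$. Then, for every $t\in\R$,
\[
 \E\exp(\mathrm iP_n+\mathrm it\Phi_n)-\exp(-t^2\E\Phi_n^2/2)\,\E\exp(\mathrm iP_n)\to0.
\]
\end{lemma}
\begin{proof}
We may symmetrise $f_n$. By the product formula, $\langle\nabla\Phi_n,\nabla P_n\rangle$ and $|\nabla\Phi_n|^2-d\,\E\Phi_n^2$ are sums of boundedly many chaos variables. Each kernel is a contraction of $f_n$, over between $1$ and $d-1$ indices, with an array of bounded Hilbert--Schmidt norm. Both expressions therefore tend to zero in $L^2$. Let $\chi(t)=\E\exp(\mathrm iP_n+\mathrm it\Phi_n)$. The identity $\E[\Phi_nY]=d^{-1}\E\langle\nabla\Phi_n,\nabla Y\rangle$ gives $\chi'(t)=-t\,\E[\Phi_n^2]\chi(t)+o(1)$, locally uniformly in $t$. Integrating this proves the lemma.
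\end{proof}

\subsection{The comparison model}
Let $W$ be a GOE matrix with $\E[W_{ij}W_{kl}]=n^{-1}(\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl})$, and let $\theta\sim N(0,c)$ be independent of $W$. Set
\[
 \widehat H=W+\theta ee^\top,\qquad\widehat\xi_j=e^\top U_j(\widehat H)e.
\]
The covariance of $\widehat H$ is \eqref{eq:cov} without the indicator and with $K_{ij,kl}=c/n^2$. So each diagram with end vectors $e$ has a non-negative value for $\widehat H$, which bounds the absolute value of the same diagram for $H$. We call this \emph{domination}. It implies
\begin{equation}\label{eq:dom}
 \Big\|\sum_jt_j\xi_j\Big\|_2\le\Big\|\sum_jt_j'\widehat\xi_j\Big\|_2\qquad\text{whenever }|t_j|\le t_j'.
\end{equation}
The following two lemmas are proved in the appendix.

\begin{lemma}\label{lem:norm}
Let $M\in\{H,W,\widehat H\}$. Then w.o.p.\ $\|M\|_\op\le2+n^{-2\beta_1}$ and, uniformly in $0<w\le1-n^{-\beta}/8$,
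\begin{equation}\label{eq:series}
 w^{-1}e^\top(w+w^{-1}-M)^{-1}e=\sum_{j=0}^Jw^je^\top U_j(M)e+O(w^2n^{-10}).
\end{equation}
Moreover, $\max_{j\le J}\|\widehat\xi_j\|_p\le C_pJ$ for every $p$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $1/2\le r=r_n\le1-n^{-\beta}/8$. Put $\varsigma(r)^2=2/(n(1-r^2))$ and $\widehat T(r)=\sum_{k_0<j\le J}r^j\widehat\xi_j$. Then $\widehat T(r)/\varsigma(r)$ is bounded in every $L^p$. If $r\to1$, all its moments converge to those of $Z$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:approx}}
Write
\[
 F_k(w)=\sum_{j=0}^kw^j\xi_j,\qquad T_k(w)=F_J(w)-F_k(w),\qquad\psi(w)=w\,\E F_{k_0}(w).
\]
By \eqref{eq:xi}, $\psi(w)=w+O(cw^3)$ and $\psi'=1+O(c)$ on $[0,1]$. From now on, $w$ denotes the solution of $\psi(w)=1/\lambda$, and $m_n=w+1/w$. Then $w=\lambda^{-1}+O(c\lambda^{-3})$. As $c=o(\tau)$, we get $1-w^2\sim1-\lambda^{-2}$ and the stated estimate for $m_n$.

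Let $\zeta_a$ be the vector obtained from $H^ae$ by summing over all pairings of its $a$ slots by weak lines. Thus
\[
 \zeta_0=e,\qquad\zeta_2=(\E H^2-I)e,\qquad\zeta_a=0\ \text{ for odd }a,
\]
and the entries of $\zeta_a$ are $O(c^{a/2}n^{-1/2})$. Define
\begin{equation}\label{eq:u}
 \bar u=\sum_{a=0}^{k_0}w^a\zeta_a,\qquad u=\frac{\bar u}{|\bar u|},\qquad h=\|\Gamma(\bar u)\|_\HS,\qquad s=s(u).
\end{equation}
The entries of $\bar u-e$ are $O(w^2cn^{-1/2})$, which gives the stated estimate for $u$. Note that $n^{-1/2}\le Ch$ and $wh\le Cs$.

Write $H=\sum_ag_aA_a$, with independent standard Gaussians $g_a$ and deterministic symmetric $A_a$. The chain of length $d$ with end vector $\bar u$ and all slots free is
\[
 \Phi_d=\sum f_d(a_1,\dots,a_d)\wick{g_{a_1}\cdots g_{a_d}},\qquad f_d(a_1,\dots,a_d)=\bar u^\top A_{a_1}\cdots A_{a_d}\bar u.
\]
In particular, $\Phi_1=\bar u^\top H\bar u$ and $\Phi_2=|H\bar u|^2-\E|H\bar u|^2$.

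\begin{proposition}\label{prop:low}
Fix $k\ge k_0$. Then
\begin{equation}\label{eq:low}
 \Big\|F_k(w)-\E F_k(w)-\sum_{d=1}^kw^d\Phi_d\Big\|_2\le C_kw^3\sqrt c\,h.
\end{equation}
For $3\le d\le k$, we have $\E\Phi_d^2=2/n+o(h^2)$, and all flattenings of $f_d$ have operator norm $o(h)$.
\end{proposition}

\begin{proof}
The variable $F_k(w)-\E F_k(w)$ is the sum, with weights $w^j$, of the partial diagrams of length $j\le k$ that have a free slot and no backtrack. Any of these that contains a line has $j\ge3$.

\emph{Step 1: partial diagrams with a Wigner line.} A doubling of such a partial diagram has at least two runs and is not a ladder. By Lemma~\ref{lem:weights}, its value is $O(c/n+n^{-2})=O(ch^2)$. These terms are absorbed in the error in \eqref{eq:low}.

\emph{Step 2: resummation.} The remaining partial diagrams have only weak lines. Call a block of consecutive slots \emph{closed} if it is a union of lines. Remove the longest closed initial block and the longest closed final block. What is left is a \emph{core}: it has a free slot and no non-empty closed initial or final block. Every partial diagram arises exactly once from a core and two closed blocks.

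Summing over the two closed blocks replaces the end vector $e$ by $\bar u$, apart from a mismatch in the cut-offs. The mismatch consists of boundedly many partial diagrams of length greater than $k_0$, with only weak lines and at least one of them. A doubling of one of these either has only weak lines, or has a weak line and at least two runs. Its value is therefore $O(c^{k_0+1}+c/n)=O(ch^2)$. Up to the permitted error, we are left with the sum over cores of length $d\le k$, with end vector $\bar u$ and weight $w^d$. The cores without lines give the $\Phi_d$.

\emph{Step 3: doublings with only weak lines.} We claim that such a doubling of a core of length $d\ge3$ has value $O(c^{d-2}h^2)$. It is a contraction of $d$ copies of $K$ and four copies of $\bar u$.

A copy of $K$ is contracted with itself only if its line joins neighbouring slots. We then replace it by the matrix $(\sum_jK_{ij,jl})_{i,l}$, whose Hilbert--Schmidt norm is at most $c$. By the definition of a core, such a line contains neither the first nor the last slot of a chain. Next, absorb each $\bar u$ into the adjacent copy of $K$. A copy that absorbs $m\in\{1,2\}$ vectors becomes $K(\bar u)$ or $K(\bar u,\bar u)$, by the symmetries of $K$. By Lemma~\ref{lem:tensor}, its norm is $O(c\,(h/c)^{m/2})$.

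No tensor is now contracted with itself. By repeated use of Cauchy--Schwarz, the contraction is at most the product of the Hilbert--Schmidt norms. This product is $O(c^d(h/c)^2)$, as claimed.

\emph{Step 4: the other doublings.} A doubling of a core that has both weak and Wigner lines has value $O(c/n)$. A core containing a line has $d\ge3$, and all its doublings contain a weak line. By Step~3 its second moment is $O(ch^2)$, which proves \eqref{eq:low}. For $\Phi_d$ with $d\ge3$, there are also doublings with only Wigner lines. The two ladders contribute $(2+o(1))/n$ and the others $O(n^{-2})$. Hence $\E\Phi_d^2=2/n+o(h^2)$.

\emph{Step 5: flattenings.} Split $\{1,\dots,d\}$ into maximal intervals lying alternately in $S$ and in its complement. To each interval associate the corresponding factor of $\bar u^\top A_{a_1}\cdots A_{a_d}\bar u$, with $\bar u$ included in the first and last factors. Regard this factor as a matrix whose rows are indexed by its $a$'s, and whose columns by its one or two open indices in $\{1,\dots,n\}$. Each open index joins an interval in $S$ to an interval outside $S$. So $(f_d)_S=D_1D_2^\top$, where $D_1$ and $D_2$ are tensor products of these matrices. Its operator norm is thus at most the product of theirs.

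For an inner interval of length $\ell$, the squared norm is
\[
 \sup_{\|M\|_\HS=1}\sum_{a_1,\dots,a_\ell}\big(\Tr MA_{a_1}\cdots A_{a_\ell}\big)^2\le\|\Sigma\|_\op\|\cS[I]\|_\op^{\ell-1}=O(c).
\]
For the first or last interval, the squared norm is $\|\cS^{\ell-1}[\Gamma(\bar u)]\|_\op$. This is at most $h$ if $\ell=1$. By \eqref{eq:S},
\[
 \|\cS[M]\|_\HS\le(1+2c)\|M\|_\HS,\qquad\|\cS[M]\|_\op\le(n^{-1/2}+2c)\|M\|_\HS,
\]
so it is $o(h)$ if $\ell\ge2$. Since $d\ge3$, there is either an inner interval or an outer interval of length at least two. The product of the norms is therefore $o(h)$.
\end{proof}

\begin{proposition}\label{prop:G}
Let $G(\cdot)=F_J(\cdot)-\E F_{k_0}(\cdot)$. Then $G(w)/(ws)\simeq Q(u)/s$.
\end{proposition}

\begin{proof}
Fix $k\ge k_0$. Apply Lemma~\ref{lem:chaos} successively to multiples of $w^{d-1}\Phi_d/s$ for $d=k,k-1,\dots,3$. With Proposition~\ref{prop:low}, this gives
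\begin{equation}\label{eq:lowlaw}
 \frac{F_k(w)-\E F_k(w)}{ws}\simeq\frac{\Phi_1+w\Phi_2+\nu_kZ}s,\qquad\nu_k^2=\frac2n\sum_{d=3}^kw^{2d-2}.
\end{equation}
The three terms on the right are orthogonal. Also $|\bar u|\to1$, $w\sim1/\lambda$ and $\nu_\infty\sim\nu$. Hence $(\Phi_1+w\Phi_2+\nu_\infty Z)/s\simeq Q(u)/s$. By \eqref{eq:xi}, $\E F_k(w)-\E F_{k_0}(w)=o(ws)$. It remains to add $T_k(w)$. Passing to subsequences, we distinguish two cases.

\emph{Case 1: $\liminf\tau>0$.} Take $r=1-\tau/2$, so that $w/r\le1-\tau/4$. By \eqref{eq:dom}, Lemma~\ref{lem:tail} and \eqref{eq:s},
\[
 \|T_k(w)\|_2\le(w/r)^{k+1}\|\widehat T(r)\|_2\le C(1-\tau/4)^{k-1}ws,
\]
with $C$ independent of $k$. Moreover, $\nu_\infty^2-\nu_k^2\le Cw^{2k-2}s^2$. We conclude by letting $n\to\infty$ and then $k\to\infty$.

\emph{Case 2: $\tau\to0$.} Take $k=k_0$. Now $\nu_k=o(s)$ and $\varsigma(w)\sim w\nu$. It suffices to show that $T=T_k(w)/\varsigma(w)$ converges to $Z$ and is asymptotically independent of the left side $P$ of \eqref{eq:lowlaw}. We use noise sensitivity, in the spirit of \cite{BKS}. Let $H'=(H+\sqrt3H'')/2$, where $H''$ is an independent copy of $H$, and let $T'$ be $T$ computed from $H'$.

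The joint cumulants of $(T,T')$ are sums over connected diagrams, with an extra factor $1/2$ for each line between an $H$-chain and an $H'$-chain. By domination, a joint cumulant of order $p$ is bounded in absolute value by the $p$-th cumulant of $\widehat T(w)/\varsigma(w)$. By Lemma~\ref{lem:tail}, the latter tends to $0$ for $p\ne2$ and to $1$ for $p=2$. For $\widehat H$, the ladders alone contribute
\[
 \varsigma(w)^{-2}\sum_{k<j\le J}\frac{2w^{2j}}n\to1
\]
to the variance. All other connected diagrams on two chains therefore have total weight $o(1)$ for $\widehat H$, and hence also for $H$. Evaluating the ladders for $H$, and using $J=o(n)$, we find
\[
 \Var T\to1,\qquad\Cov(T,T')=O\big(n^{-1}\varsigma(w)^{-2}\big)+o(1)\to0.
\]
So $(T,T')$ converges to a pair of independent standard Gaussians.

Let $\phi$ be bounded and continuous, and let $\mathrm{Proj}_d$ be the projection on the $d$-th chaos. By Mehler's formula,
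\[
 \sum_{d\ge1}2^{-d}\|\mathrm{Proj}_d\,\phi(T)\|_2^2=\Cov(\phi(T),\phi(T'))\to0.
\]
On the other hand, for fixed $t$,
\[
 \sum_{d\ge1}d\,\|\mathrm{Proj}_d\exp(\mathrm itP)\|_2^2=t^2\E|\nabla P|^2\le t^2k\,\E P^2=O(1).
\]
Splitting the chaos expansion at a large fixed degree gives $\Cov(\phi(T),\exp(\mathrm itP))\to0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Fix $x\in\R$ and put $w_x=w-xw^2s$ and $z_x=w_x+1/w_x$. Since $s=o(\tau)$,
\[
 z_x=m_n+(x+o(1))(1-\lambda^{-2})s,\qquad\frac1\lambda-\psi(w_x)=(x+o(1))w^2s.
\]
We next compare $G(w_x)$ with $G(w)$. Both arguments are at most $1-3\tau/4$. With $r=1-\tau/2$, we therefore have $|w_x^j-w^j|\le C|w_x-w|\tau^{-1}r^j$ for all $j$. We use \eqref{eq:xi} for $j\le k_0$, and \eqref{eq:dom} and Lemma~\ref{lem:tail} for $j>k_0$. This gives
\[
 \|G(w_x)-G(w)\|_2\le Cw^2s\big(\sqrt c+(n\tau^3)^{-1/2}\big)=o(ws).
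\]
By Lemma~\ref{lem:norm}, $z_x>\|H\|_\op$ w.o.p. On this event, $\Lambda_n\le z_x$ if and only if $e^\top(z_x-H)^{-1}e\le1/\lambda$. By \eqref{eq:series}, w.o.p.
\[
 e^\top(z_x-H)^{-1}e=\psi(w_x)+w_xG(w_x)+o(w^2s).
\]
Thus, up to an event of vanishing probability, $\{\Lambda_n\le z_x\}$ is the event that $G(w)/(ws)\le x+o_P(1)$. Proposition~\ref{prop:G} now proves the theorem along every subsequence on which $Q(u)/s$ converges in law, which suffices.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rows}(a) and Corollary~\ref{cor:clt}}
We first estimate the effect of replacing $u$ by $e$. Let $x=u-e$ and $h_e=\|\Gamma(e)\|_\HS$. Then
\[
 \|x^\top He\|_2\le|x|h_e^{1/2},\qquad\|x^\top Hx\|_2\le\sqrt{3c}\,|x|^2,\qquad\|\Gamma(x)\|_\HS\le C\sqrt c\,|x|^2.
\]
For centred, jointly Gaussian vectors $y,y'$, Wick's formula and Cauchy--Schwarz give $\Var\langle y,y'\rangle\le2\|\Cov y\|_\HS\|\Cov y'\|_\HS$. Applying this to $\langle Hx,He\rangle$ and $|Hx|^2$, we obtain
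\begin{equation}\label{eq:tilt}
 \|Q(u)-Q(e)-2x^\top He\|_2\le Cc^{1/4}|x|h_e^{1/2}+Cc^{1/2}|x|^2.
\end{equation}
Since $|x|\le Cc/\lambda^2$ and $h_e\le\lambda s(e)$, it follows that
\begin{equation}\label{eq:crit}
 c^2=o(\lambda s(e))\quad\Longrightarrow\quad\|Q(u)-Q(e)\|_2=o(s(e)).
\end{equation}
In this case Theorem~\ref{thm:approx} holds with $e$ in place of $u$.

\begin{proof}[Proof of Theorem~\ref{thm:rows}(a)]
Here $c^2=o(n^{-1/2})$, while $\lambda s(e)\ge n^{-1/2}$ for large $n$ by \eqref{eq:s}. So \eqref{eq:crit} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Put $\tilde s^2=\widetilde V_n/n$. The hypothesis says that $c=o(\lambda\tilde s)$. We have $\Var(e^\top He)=V_n/n$, and $|h_e-n^{-1/2}|\le2c$ by \eqref{eq:Gamma}. Also
\begin{equation}\label{eq:sumvar}
 \frac2{n\lambda^2}+\nu^2=\frac2{n(\lambda^2-1)}.
\end{equation}
Hence $s(e)\sim\tilde s$. So \eqref{eq:crit} applies, and $m_n$ may be replaced by $\lambda+1/\lambda$.

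Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ be the eigenvalues of $\Gamma(v)$, for a unit vector $v$. Diagonalising the Gaussian vector $Hv$ gives, for some real $t_i$,
\begin{equation}\label{eq:diag}
 Q(v)\overset d=\nu Z_0+\sum_{i=1}^n\Big(t_iZ_i+\frac{\gamma_i}\lambda(Z_i^2-1)\Big).
\end{equation}
For $p\ge3$, the $p$-th cumulant of $Q(v)/s(v)$ is therefore $O\big((\gamma_1/(\lambda s(v)))^{p-2}\big)$. Since $\gamma_1\le3c$, it tends to zero for $v=e$. This proves the convergence. The two sufficient conditions follow from $\lambda^2\widetilde V_n\ge2$ and $\lambda^2\widetilde V_n\ge V_n$, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{sec:class}
Our examples are easiest to write down with variances that are only approximately equal to one. The next lemma corrects the variances while only rescaling the row sums. Let $\Pi=I-ee^\top$.

\begin{lemma}\label{lem:fix}
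Let $1/n\le c'\le1$. Let $H^*$ be a centred Gaussian symmetric matrix whose covariance differs from $\Sigma^0$ by $O(c'/n^2)$ in every entry. Let $\alpha=C_0c'/n$, with $C_0$ any sufficiently large constant. For large $n$, there is an independent centred Gaussian symmetric matrix $N$ such that
\[
 H=\sqrt{1-\alpha}\,H^*+\Pi N\Pi
\]
has entries of variance exactly $1/n$ and correlations $O(c'/n)$. In particular, $He=\sqrt{1-\alpha}\,H^*e$.
\end{lemma}
\begin{proof}
Give $N$ independent entries with variances $v=(v_{ij})_{i\le j}$. As a linear form in these entries, $(\Pi N\Pi-N)_{ij}$ has $O(n)$ coefficients of size $O(1/n)$, and the others are $O(1/n^2)$. So the covariances of $\Pi N\Pi$ and of $N$ differ by linear functions of $v$ bounded by $C\|v\|_\infty/n$. In particular, the linear map from $v$ to the variances of $\Pi N\Pi$ is $I+O(1/n)$ as an operator on $\ell^\infty$, and so is its inverse. The required variances $1/n-(1-\alpha)\Var H^*_{ij}$ lie in $[\alpha/(2n),2\alpha/n]$. They are therefore produced by some $v$ with positive entries of size $O(\alpha/n)$. The covariances added between distinct entries are $O(\alpha/n^2)$.
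\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Put $\omega=(n(1-\lambda^{-2}))^{-1/2}$, so that $\kappa_n=c/\omega$. The right side of \eqref{eq:sumvar} equals $2\omega^2/\lambda^2$.

\emph{Restrictions on the limit.} Use \eqref{eq:diag} with $v=u$. Every subsequence has a further subsequence along which $t_i/s\to a_i$ and $\gamma_i/(\lambda s)\to b_i\ge0$ for all $i$. The $b_i$ decrease to zero. Let $R_L$ be the sum of $\nu Z_0$ and the terms with $i>L$. The cumulants of $R_L/s$ of order at least three tend to zero as $n\to\infty$ and then $L\to\infty$. So $Q(u)/s$ converges to a law \eqref{eq:law} of variance one, with
\[
 \sigma^2=\lim_{L\to\infty}\lim_{n\to\infty}s^{-2}\Var R_L;
\]
compare \cite{NP}. By Theorem~\ref{thm:approx} and the convergence of types theorem, every attainable law is an increasing affine image of such a limit. It thus belongs to $\cQ$.

By \eqref{eq:s}, $\gamma_1/(\lambda s)\le3c/(\lambda s)\le C\kappa_n$. This proves (a).

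Suppose that $\kappa_n\asymp1$. If $b_1=0$, the limit is Gaussian. If $b_1>0$, then $s=O(c/\lambda)=O(\omega/\lambda)$. For fixed $L$, we have $\sum_{i\le L}\gamma_i\le3Lc\to0$, while $\sum_i\gamma_i\to1$. Hence $\sum_{i>L}\gamma_i^2\ge(1-o(1))/n$, and $\Var R_L\ge(2-o(1))\omega^2/\lambda^2$. So $\sigma>0$, which is the first claim in (b).

\emph{The construction.} Fix a law \eqref{eq:law}; we may take $a_0=0$. Let $W^0$ have covariance $\Sigma^0$, and put
\[
 W'=W^0-(e^\top W^0e)ee^\top,\qquad y=W'e=\Pi W^0e.
\]
The covariance of $W'$ is $\Sigma^0+O(n^{-3})$ entrywise, and that of $y$ is $n^{-1}(1-1/n)\Pi$. The vectors
\[
 \varphi_i=\big(\sqrt{2/n}\,\cos(\pi i(j-\tfrac12)/n)\big)_{j=1}^n,\qquad1\le i<n,
\]
are orthonormal and orthogonal to $e$. For parameters $t,L,\sigma'$, and with the $Z_i$ independent of $W^0$, define
\begin{gather*}
 H^*=W'+\frac t\lambda\,\eta\,ee^\top+\sqrt t\,(e\chi^\top+\chi e^\top),\\
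 \eta=\sigma'Z_0+\sum_{i\le L}a_iZ_i,\qquad\chi=\sum_{i\le L}\sqrt{b_i}\,Z_i\varphi_i.
\end{gather*}
A term of the form $e\chi^\top+\chi e^\top$, with isotropic $\chi$, appears in \cite[Remark~5]{BMP}. Here it is essential that $\chi$ lives in few directions.

Let $c'=t(1+\sum_{i\le L}b_i)$. We choose the parameters as follows.
\begin{itemize}
\item In case (b), absorb into $\sigma Z_0$ all terms with $b_i=0$, and let $L$ be the number of remaining terms. Take $t=\sqrt2\,\omega/\sigma$ and $\sigma'=0$.
\item In case (c), take $t=\sqrt{\omega c}$ and $\sigma'=\sigma$. Let $L\to\infty$ so slowly that $c'\le c$ and $c'^2=o(t)$.
\end{itemize}
In both cases $n^{-1/2}=O(t)$, $c'=O(c)$ and $c'^2=o(t)$. Each entry of $H^*-W'$ has variance $O(c'/n^2)$. Lemma~\ref{lem:fix} therefore yields a matrix $H$ with $(\sqrt nH)\in\cM(c'/n)\subset\cM(\rho_n)$ and
\[
 He=\sqrt{1-\alpha}\,\Big(y+\frac t\lambda\eta e+\sqrt t\,\chi\Big).
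\]
In $|He|^2$, the cross term $2\sqrt t\,\langle\chi,y\rangle$ has $L^2$ norm $O(\sqrt{c'/n})=o(t)$. The term $t^2\eta^2/\lambda^2$ is also $o(t)$ in $L^2$. Hence, with an error $o(t/\lambda)$ in $L^2$,
\begin{equation}\label{eq:Qe}
 Q(e)\approx\frac t\lambda\Big(\eta+\sum_{i\le L}b_i(Z_i^2-1)\Big)+\frac{|y|^2-\E|y|^2}\lambda+\nu Z.
\end{equation}
The last two terms are independent of the first. Their sum is asymptotically Gaussian, with variance $(2+o(1))\omega^2/\lambda^2$. After division by $t/\lambda$, this variance tends to $\sigma^2$ in case (b) and to $0$ in case (c). In both cases, $\lambda Q(e)/t$ converges to the prescribed law and $\lambda s(e)\asymp t$. Since $c'^2=o(t)$, Theorem~\ref{thm:approx} and \eqref{eq:crit}, applied in the class $\cM(c'/n)$, show that
\[
 \frac{\lambda\,(\Lambda_n-m_n)}{(1-\lambda^{-2})\,t}
\]
converges to the same law.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rows}(b)}
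\begin{proof}[Proof of Theorem~\ref{thm:rows}(b)]
With $W'$, $y$ and $\varphi=\varphi_1$ as above, let
\[
 H^{*}_\iota=W'+n^{-1/4}Z_1(e\varphi^\top+\varphi e^\top)+\iota\,n^{-1/4}(\varphi y^\top+y\varphi^\top).
\]
Both $y$ and $\varphi$ are orthogonal to $e$. So $H^*_\iota e=y+n^{-1/4}Z_1\varphi$ does not depend on $\iota$.

We have $\Cov(W'_{ij},y_l)=O(n^{-3/2})$ and $\Var y_l\le1/n$. The covariance of $H_\iota^*$ is therefore $\Sigma^0+O(n^{-9/4})$ entrywise. Apply Lemma~\ref{lem:fix} with $c'=n^{-1/4}$ and the same $\alpha$ for both values of $\iota$. The resulting matrices $H_\iota$ give two sequences in $\cM(n^{-5/4})$ with identical row sums. As in \eqref{eq:Qe}, with $t=n^{-1/2}$,
\[
 \sqrt n\,Q(e)=\frac{Z_1^2-1}\lambda+Y_n+o_{L^2}(1),
\]
where $Y_n$ is independent of $Z_1$ and converges to $N(0,2/(\lambda^2-1))$. Also $h_e=O(n^{-1/2})$.

It remains to compute $u$. We have $\E[W'y]=e+O(1/n)$, $\E|y|^2=1+O(1/n)$ and $\|\E[yy^\top]\|_\op\le1/n$, where vector errors are in Euclidean norm. Thus
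\[
 \zeta_2=(1-\alpha)\,\E\big[H_\iota^*(y+n^{-1/4}Z_1\varphi)\big]-e=\iota\,n^{-1/4}\varphi+O(n^{-1/2}).
\]
By \eqref{eq:u} and $c\asymp n^{-1/4}$, we get $u-e=\iota\lambda^{-2}n^{-1/4}\varphi+O(n^{-1/2})$. The right side of \eqref{eq:tilt} is then $o(n^{-1/2})$, and
\[
 2(u-e)^\top H_\iota e=2\iota\lambda^{-2}n^{-1/2}Z_1+o_{L^2}(n^{-1/2}).
\]
So $\sqrt n\,Q(u)$ converges to the stated law, and Theorem~\ref{thm:approx} completes the proof.
\end{proof}

\appendix
\section{Miscellaneous proofs}\label{sec:misc}
We use two known facts. The first is the tail bound
\begin{equation}\label{eq:LR}
 \Prob(\|W\|_\op\ge2+t)\le C\exp(-nt^{3/2}/C),\qquad t>0.
\end{equation}
This is \cite[Theorem~1]{LR} for $t\le1$, and follows from Gaussian concentration for $t>1$. The second is rigidity \cite[Theorem~2.2]{EYY}. For every $\delta>0$, w.o.p.\ the empirical spectral distribution function of $W$ or $W^0$ is uniformly within $n^{\delta-1}$ of the semicircle distribution function, and the largest eigenvalue is within $n^{\delta-2/3}$ of $2$.

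\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We first show that, for every fixed $p$,
\begin{equation}\label{eq:expmom}
 \E\exp\big(pJ^2(\|\widehat H\|_\op-2)_+\big)\le C_p.
\end{equation}
Since $J^2\le n^{2/3}$, the same bound for $W$ follows from \eqref{eq:LR}. On $\{|\theta|>1/2\}$, we use $\|\widehat H\|_\op\le\|W\|_\op+|\theta|$ and
\[
 \E\big[\exp(pJ^2|\theta|);\,|\theta|>1/2\big]\le2\exp\big(p^2J^4c-1/(16c)\big)\to0,
\]
which holds because $J^2c\to0$.

For fixed $|\theta|\le1/2$, we use the second moment computation of \cite{MRZ}. The spectrum of $\widehat H$ has the same law as that of $W+\theta vv^\top$, with $v$ uniform on the sphere. The density of this matrix with respect to the GOE has second moment
\[
 \E\exp\big(n\theta^2\langle v,v'\rangle^2/2\big)\le(1-\theta^2)^{-1/2},
\]
where $v'$ is an independent copy of $v$. The inequality holds because the even moments of $\sqrt n\langle v,v'\rangle$ are at most those of $Z$. Cauchy--Schwarz now gives \eqref{eq:expmom}.

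Let $m=J^2$. By Wick's formula and \eqref{eq:expmom}, for each of the three matrices,
\[
 \E\Tr M^{2m}\le\E\Tr\widehat H^{2m}\le Cn4^m.
\]
Markov's inequality gives $\|M\|_\op\le2+n^{-2\beta_1}$ w.o.p. Next,
\[
 |U_j(x)|\le(j+1)\exp\big(j\sqrt{(|x|-2)_+}\big).
\]
As $\beta<\beta_1<\beta_2$, the generating series of the $U_j(M)$ converges on this event, and its tail beyond $J$ is $O(w^2n^{-10})$. This is \eqref{eq:series}. The last claim follows from the same bound on $U_j$, the inequality $J\sqrt t\le1+J^2t$, and \eqref{eq:expmom}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $z=r+1/r$, $\varsigma=\varsigma(r)$ and $\Delta=r^{-1}e^\top(z-W)^{-1}e-1$. Let $\mu_i$ be the eigenvalues of $W$, let $R_i=(z-\mu_i)^{-1}$, and let $\bar R$ be the average of the $R_i$. By orthogonal invariance,
\[
 r(1+\Delta)=\bar R+\frac{\sum_i(g_i^2-1)(R_i-\bar R)}{\sum_ig_i^2},
\]
where the $g_i$ are independent standard Gaussians, independent of the $\mu_i$.

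The semicircle integrals of $(z-x)^{-1}$ and $(z-x)^{-2}$ are $r$ and $r^2/(1-r^2)$. Also $n(1-r)^3$ is at least a positive power of $n$. By Lemma~\ref{lem:norm} and rigidity with small $\delta$, on an event $\mathcal E$ of overwhelming probability that depends only on the $\mu_i$,
\begin{gather*}
 \max_i|R_i|\le C(1-r)^{-2},\qquad\bar R-r=O\big(n^{\delta-1}(1-r)^{-2}\big)=o(\varsigma),\\
 \frac1n\sum_i(R_i-\bar R)^2=(1+o(1))\frac{r^4}{1-r^2}.
\end{gather*}
In particular, $\max_i(R_i-\bar R)^2=o(\sum_i(R_i-\bar R)^2)$. By Lindeberg's theorem, $\Delta\mathbb I_{\mathcal E}/(r\varsigma)$ converges in law to $Z$. It is bounded in every $L^p$, by hypercontractivity and the boundedness of the negative moments of $n^{-1}\sum_ig_i^2$. Hence $|\Delta|\le1$ w.o.p., and also $|\theta|\le1/8$ w.o.p. On these events, the Sherman--Morrison formula gives
\[
 r^{-1}e^\top(z-\widehat H)^{-1}e=\frac{1+\Delta}{1-r\theta(1+\Delta)}=\frac1{1-r\theta}+\Delta\,(1+O(|\theta|)).
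\]

Read the first equality as an identity of formal power series in $r$. It shows that $\widehat\xi_j-\theta^j$ is a polynomial in $\theta$ and the variables $e^\top U_i(W)e$, $1\le i\le j$, and that each of its monomials contains one of the latter. These variables are $O(n^{-1/2})$ in every $L^p$, by the proof of Lemma~\ref{lem:weights}. Subtracting the terms $j\le k_0$ in \eqref{eq:series}, we find that w.o.p.
\[
 \widehat T(r)=\Delta\,(1+O(|\theta|))+O(|\theta|^{k_0+1})+Y,\qquad\|Y\|_p=O(n^{-1/2}).
\]
Here $\|\theta^{k_0+1}\|_p=o(n^{-1/2})$. The exceptional event contributes a negligible amount to every moment, by the last claim of Lemma~\ref{lem:norm}. Finally, $n^{-1/2}\le\varsigma$, and $n^{-1/2}=o(\varsigma)$ if $r\to1$. Both claims follow.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:range}]
With $\rho=n^{-(1+\varepsilon)}$, the matrix in question is
\[
 H+\lambda ee^\top=\sqrt{1-\rho}\,W^0+\big(1+n^{-\varepsilon/2}(1+Z)\big)ee^\top.
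\]
Condition on $Z$. If $1+Z>0$, apply Corollary~\ref{cor:clt} to $W^0$, in the class $\cM(n^{-2})$ and with $\varepsilon/2<\beta<1/3$. It gives
\[
 \Lambda_n=2+n^{-\varepsilon}(1+Z)^2+o(n^{-\varepsilon})+O_P(n^{-1/2-\varepsilon/4}),
\]
and the last term is $o_P(n^{-\varepsilon})$ because $\varepsilon<2/3$. If $1+Z\le0$, monotonicity in $Z$ gives $\Lambda_n\le2+o_P(n^{-\varepsilon})$. For large $n$ the coefficient of $ee^\top$ is positive, so rigidity gives $\Lambda_n\ge\sqrt{1-\rho}\,\lambda_1(W^0)=2-o_P(n^{-\varepsilon})$.
\end{proof}

\end{document}
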